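# Individually Fair Diversity Maximization: Exact Fairness and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much individual fairness must be given up to maximize diversity in polynomial time. A selection of $k$ out of $n$ points in a metric space is $\alpha$-fair if every point is served within $\alpha$ times the distance to its $\frac nk$-th nearest neighbor. Known algorithms compete with the best $\alpha$-fair selection but are only $3\alpha$-fair. For max-min diversification, we show that no violation is needed when $\alpha\ge2$. The optimal approximation ratio is then exactly $2(\alpha+1)/(\alpha-1)$ for $2\le\alpha<3$ and exactly $3$ for $\alpha\ge3$, unless P = NP. More generally, we find the optimal ratio for every $\alpha$ and every permitted violation. For max-sum and sum-min diversification, we prove a sharp threshold at fairness $\min\{2\alpha,\alpha+2\}$. Constant ratios are achievable at the threshold, and ratio $(1-\varepsilon)k$ is NP-hard below it. Hence all three problems are strictly harder than their unconstrained versions, which answers a question of Li and Wang (NeurIPS 2025).

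## 1 Introduction

A summary of a data set should be spread out, and it should leave no individual without a nearby representative. Li and Wang [14] combined these requirements in *individually fair diversity maximization*. Following Jung et al. [13], each point $x$ has a fair radius $r(x)$, the radius of its neighborhood of $n/k$ points. The task is to choose $k$ points that serve every $x$ within $\alpha r(x)$ and maximize the max-min, max-sum, or sum-min diversity.

For these three objectives, Li and Wang gave ratios $5+\varepsilon$, $8+\varepsilon$, and $32+\varepsilon$, the first in time exponential in $k$. All three algorithms relax the fairness level from $\alpha$ to $3\alpha$, although an $\alpha$-fair selection is easy to find when $\alpha\ge2$. They left open whether fairness makes the problems harder to approximate at all.

We study the whole trade-off. The benchmark is the best $\alpha$-fair selection, and the algorithm must return a $\varphi$-fair one, where $\varphi\ge\alpha$. The main difficulty is the range $\varphi<2\alpha$. There, two points may be too far apart to represent each other and still share one representative in the optimum. Treating their fairness balls separately can then destroy the separation, or use up points that the optimum spends on diversity.

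**Our Contributions.** For $\varphi<2$, finding any $\varphi$-fair selection is NP-hard (Section 3). For $\varphi\ge\max\{\alpha,2\}$, define $\varphi^*=\min\{2\alpha,\alpha+2\}$ and

$$
\beta^*(\alpha,\varphi)=\begin{cases}
2 & \text{if }\varphi\ge2\alpha,\\[2pt]
1+\dfrac{2\alpha}{\varphi} & \text{if }\varphi<2\alpha\text{ and }(\varphi-1)^2\ge\alpha+1,\\[8pt]
\dfrac{(\alpha+1)(\alpha+\varphi)}{\varphi(\varphi-1)} & \text{if }\varphi<2\alpha\text{ and }(\varphi-1)^2<\alpha+1.
\end{cases}\tag{1}
$$

- **Max-Min Diversification:** We achieve ratio $\beta^*(\alpha,\varphi)$ in $O(n^2\log n)$ time and prove that every smaller ratio is NP-hard. This settles the approximability for all parameters, including exact fairness ($\varphi=\alpha$).
- **Max-Sum Diversification:** For $\varphi\ge\varphi^*$, we achieve ratio $3+\varepsilon$. For $\varphi<\varphi^*$, we achieve ratio $k$ and prove that $(1-\varepsilon)k$ is NP-hard.
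- **Sum-Min Diversification:** For $\varphi\ge\varphi^*$ and $k\le n/3$, we achieve ratio $40$, or $32$ if $\varphi\ge2\alpha$. For $\varphi<\varphi^*$, we achieve ratio $2k$ and prove that $(1-\varepsilon)k$ is NP-hard.

Thus, for $\alpha\ge2$, a constant ratio costs no fairness for max-min diversification and exactly an additive $2$ for the other two objectives. All algorithms are deterministic. We do not claim that the constants $3+\varepsilon$, $40$, and $32$ are optimal.

## 2 Related Work

**(Unconstrained) Diversity Maximization.** Ravi et al. [20] showed that $2$ is the optimal ratio for max-min diversification. Hassin et al. [12] obtained ratio $2$ for max-sum diversification. Bhaskara et al. [5] and Mahabadi and Narayanan [15] obtained constant ratios for sum-min diversification. Our sum-min algorithm takes from [5] the view of a solution as a packing of balls and the idea of padding it afterwards. It selects the balls by the local ratio method [2, 3].

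**Diversity Maximization under Group Fairness Constraints.** Abbassi et al. [1] and Borodin et al. [6] analyzed local search for max-sum diversification over a matroid, and we adapt their analysis. For max-min diversification with exact quotas, Mahabadi et al. [16] gave ratio $6$ in time doubly exponential in the number of groups. Mestre et al. [18] gave ratio $4$ in time exponential in $k$. Using such algorithms in the reduction of [14] leaves the fairness level at $3\alpha$.

**Individual Fairness in Clustering Problems.** The greedy procedure that finds a $2$-fair selection appears in [9, 13, 19]. The reduction to disjoint fairness regions was developed for clustering by Mahabadi and Vakilian [17] and Vakilian and Yalçıner [21]. Ebbens et al. [11] gave a $2$-approximation with fairness $2\alpha$ for $k$-center. Closest to our threshold result, Dabas et al. [10] showed that facility location with prescribed radii admits a constant ratio exactly when the radii may be tripled. Like our Theorem 2, their lower bound encodes Set Cover. Our threshold is lower because we exploit both the diversity objective and the definition of the radii through neighborhoods.

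## 3 Problem Definition

Let $(P,d)$ be a metric space with $n$ points and rational distances, and let $2\le k<n$. We write $B(x,\rho)$ and $B^\circ(x,\rho)$ for closed and open balls in $P$. The three objectives are:

1. **Max-Min:** $\mathsf{div}_{\rm mm}(S)=\min_{u\in S}d(u,S\setminus\{u\})$;
2. **Max-Sum:** $\mathsf{div}_{\rm ms}(S)=\sum_{u\in S}\sum_{v\in S}d(u,v)$;
3. **Sum-Min:** $\mathsf{div}_{\rm sm}(S)=\sum_{u\in S}d(u,S\setminus\{u\})$.

**Definition 1 (Fair Radius).** The fair radius $r(x)$ is the least $\rho$ with $|B(x,\rho)|\ge n/k$. The *neighborhood* of $x$ is $B(x,r(x))$.

At most $k$ neighborhoods can be pairwise disjoint.

**Definition 2 (Fair Selection).** A point $z$ *$\alpha$-covers* $x$ if $d(x,z)\le\alpha r(x)$. A set is *$\alpha$-fair* if every point of $P$ is $\alpha$-covered by one of its members. A *selection* is a set of exactly $k$ points.

**Definition 3 (Approximation).** Fix rationals $\varphi\ge\alpha\ge1$. Let $\mathrm{OPT}$ be the largest diversity of an $\alpha$-fair selection, or $0$ if there is none. A *$\varphi$-fair $\beta$-approximation* returns a $\varphi$-fair selection of diversity at least $\mathrm{OPT}/\beta$.

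In the terminology of [14], this is a $(\beta,\varphi/\alpha)$-bicriteria approximation. Throughout, $O$ denotes an optimal $\alpha$-fair selection.

**Hardness of Approximation.** Jung et al. [13, Theorem 3 of the arXiv version] proved that deciding whether a $1$-fair selection exists is NP-hard. Their metric is integer-valued, and their soundness argument uses only points of fair radius $1$. So for $\varphi<2$, finding a $\varphi$-fair selection is NP-hard even when a $1$-fair one exists. We therefore assume $\varphi\ge\max\{\alpha,2\}$ from now on.

**Theorem 1.** *Unless P = NP, max-min diversification has no polynomial-time $\varphi$-fair $\beta$-approximation for any $\beta<\beta^*(\alpha,\varphi)$.*

**Theorem 2.** *Let $\varphi<\varphi^*$ and $\varepsilon>0$. Unless P = NP, neither max-sum nor sum-min diversification has a polynomial-time $\varphi$-fair $(1-\varepsilon)k$-approximation, even when $k<n/3$.*

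See the proofs in Appendices B.1 and B.2.

## 4 Our Algorithms

We begin with the standard greedy net [9, 13, 19].

```
Algorithm 1: NET
Input: X ⊆ P, parameter θ ≥ 2
C ← ∅
for x ∈ X in nondecreasing order of r(x):
    if d(x,C) > θ·r(x) then add x to C
return C
```

**Overview of Algorithm 1.** Every $x\in X$ has a center $c\in C$ with $r(c)\le r(x)$ and $d(x,c)\le\theta r(x)$. Distinct centers satisfy $d(c,c')>\theta\max\{r(c),r(c')\}$. Their neighborhoods are therefore disjoint, so $|C|\le k$.

When $\varphi<2\alpha$, we must also find shared representatives like those of the optimum. The following test identifies suitable candidates.

**Definition 4 (Clean Point).** A point $z$ is *$D$-clean* if every $x\in P$ satisfies $d(x,z)\le\alpha r(x)$ or $d(x,z)\ge D-\alpha r(x)$.

Every $o\in O$ is $D$-clean for all $D\le d(o,O\setminus\{o\})$. Indeed, a point that $o$ does not $\alpha$-cover is $\alpha$-covered by another member of $O$.

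```
Algorithm 2: CLEANCOVER        ("covered" means φ-covered by S)
Input: a guess D for OPT
t ← D/(β*φ);  S ← ∅
Call x small if r(x) < t, medium if t ≤ r(x) ≤ (φ−1)t, large otherwise
1. while some small x is uncovered:
       add a D-clean point that α-covers x; fail if there is none
2. while one of these operations is possible, perform it:
       (a) add an uncovered medium point to S
       (b) delete a Step 1 point, provided all small points stay covered
3. for large x in nondecreasing order of r(x):
       if x is uncovered then add x to S
4. while |S| < k:
       add a point farthest from S; fail if its distance is below D/β*
return S
```

**Overview of Algorithm 2.** An uncovered medium or large point is far from $S$, so it can represent itself. A small point may not be far enough, so it receives a clean representative. The delicate issue is keeping $|S|\le k$, because a clean representative may miss other points near the one it was chosen for. The deletions in Step 2 compensate for this when $(\varphi-1)^2\ge\alpha+1$.

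**Theorem 3.** *Max-min diversification has a $\varphi$-fair $\beta^*(\alpha,\varphi)$-approximation running in $O(n^2\log n)$ time.*

*Proof Sketch.* For $\varphi\ge2\alpha$, extending a net suffices. Otherwise we run Algorithm 2 in a binary search on $D$. Cleanness gives the separation. To bound the size, we assign each chosen point a witness and show that the witnesses have disjoint neighborhoods. □

See the full proof in Appendix B.3.

For the two sum objectives, we replace the disjoint regions of [14, 21] with at most $k$ regions that may overlap.

```
Algorithm 3: PINREGIONS        (requires φ ≥ φ*)
if φ ≥ 2α then C ← NET(P,2α) and ρ(c) ← 0 for c ∈ C
          else C ← NET(P,2)  and ρ(c) ← α·r(c) for c ∈ C
The regions are R_c = B(c,ρ(c)) for c ∈ C
H ← ∅
while some point h lies in two regions that both miss H: add h to H
return H, the family U of regions that miss H, and f = k − |H| − |U|
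```

**Overview of Algorithm 3.** We call the members of $H$ *pins*. Each pin is the first to hit at least two regions, so it frees at least one of the $k$ points for diversity. The regions in $U$ are pairwise disjoint.

**Lemma 1.** *The output of Algorithm 3 has the following properties.*

1. *Every set that hits all regions is $\varphi$-fair.*
2. *$k-|U|\le2f$.*
3. *If $\varphi<2\alpha$, then $O'=O$ hits all regions. If $\varphi\ge2\alpha$, there are a selection $O'\supseteq C$ and a bijection $O'\to O$ that fixes $O'\setminus C$ and at most doubles every distance.*

See the proof in Appendix B.4.

**Theorem 4.** *For $\varphi\ge\varphi^*$ and fixed $\varepsilon>0$, max-sum diversification has a polynomial-time $\varphi$-fair $(3+\varepsilon)$-approximation.*

*Proof Sketch.* The selections that contain $H$ and hit every region in $U$ are the bases of a matroid. By Lemma 1, two bases cover $O'$. We compare a local optimum with both. □

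See the full proof in Appendix B.5.

**Theorem 5.** *For $\varphi\ge\varphi^*$ and $k\le n/3$, sum-min diversification has a polynomial-time $\varphi$-fair $40$-approximation. The ratio is $32$ if $\varphi\ge2\alpha$.*

*Proof Sketch.* One solution keeps all pins and recovers the contribution of optimal points far from the pins. A second solution treats pins as optional and recovers the rest. □

See the full proof in Appendix B.6. Below the threshold, we match Theorem 2.

**Theorem 6.** *For every $\varphi\ge\max\{\alpha,2\}$, there are polynomial-time $\varphi$-fair approximations with ratio $k$ for max-sum and $2k$ for sum-min diversification.*

See the proof in Appendix B.7. Setting $\varphi=\alpha$ in Theorems 1–3 and 6 answers the question of [14].

**Corollary 1 (Exact Fairness).** *Let $\alpha\ge2$, allow no fairness violation, and assume P ≠ NP. The optimal polynomial-time ratio for max-min diversification is $2(\alpha+1)/(\alpha-1)$ if $\alpha<3$ and $3$ if $\alpha\ge3$. For max-sum and sum-min diversification it is $\Theta(k)$.*

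## 5 Conclusion

We determined the approximability of individually fair max-min diversification for all parameters, and the exact fairness level at which the two sum objectives admit constant ratios. The best constants for the sum objectives above that level remain to be found. Our lower bounds use general metrics, so better trade-offs may be possible in Euclidean spaces.

## A Hard Instances for Max-Min Diversification

Assume $\varphi<2\alpha$, so that $\alpha>1$, and fix a rational $\sigma\in(\varphi,2\alpha)$. We build Instance I for the second case of (1) and Instance II for the third. For Instance I, put $b=1$. For Instance II, fix a rational $b$ with

$$\varphi-1<b<\frac{\alpha+1}{\varphi-1}.\tag{2}$$

In Instance II we have $b>1$. We also have $\varphi<3$, because $(\varphi-1)^2<\alpha+1\le\varphi+1$.

**Labels and clauses.** Let $G$ be a 3-Coloring instance with at least four edges and no isolated vertices. Each vertex of $G$ is a *variable* whose *labels* are the three colors. Each edge is a variable whose labels are the six proper colorings of its endpoints. Different variables have disjoint label sets.

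For each edge $e$, endpoint $v$, and color $j$, form a *clause*. It consists of the labels of $v$ other than $j$ and the labels of $e$ that give $v$ color $j$. Two facts hold.

- **(Y)** A proper coloring selects exactly one label of each variable and exactly one label in each clause.
- **(N)** If a set with at most one label per variable hits every clause, then $G$ is 3-colorable.

Fact (Y) is immediate. For (N), every vertex $v$ must have a label, since otherwise one label of an incident edge would give $v$ all three colors. If $v$ has label $j$, the clause for $(e,v,j)$ forces the label of $e$ to agree with it. So the vertex labels form a proper coloring.

**The weighted graph.** The labels are nodes, and labels of the same variable are joined by edges of length $\sigma$.

A *cluster* has four *hubs* $y_1,\dots,y_4$ and four groups $L_1,\dots,L_4$ of $a$ *leaves* each, with $a$ fixed below. Hub $y_i$ has a unit edge to every leaf of the cluster outside $L_i$. A *lock* on a label set $K$ consists of two new clusters whose hubs are joined to all labels in $K$ by edges of length $\alpha$.

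- **Instance I** has a lock on each clause. Every node of one cluster is joined to every node of the other cluster of its lock by an edge of length $\sigma$.
- **Instance II** has a lock on the label set of each variable. The hubs of one cluster are joined to the hubs of the other by edges of length $\sigma$. Each cluster also receives one *probe* per clause. The probe has edges of length $b$ to all leaves of its cluster and edges of length $\alpha b$ to all labels in its clause.

Let $\ell\ge4$ be the number of locks and $N_0$ the number of labels, hubs, and probes. Set
$$k=3\ell-1,\qquad a=N_0+k,\qquad q=3a+1.$$
There are at most $k$ variables. Add isolated nodes until $n=kq$. Their number is $kq-8a\ell-N_0\ge a(\ell-3)-N_0\ge k$. The metric is the shortest-path distance truncated at $4\alpha b$.

**Fair radii.** A neighborhood needs $q>N_0+1$ points. Hubs have $r=1$, probes have $r=b$, and isolated nodes have $r=4\alpha b$. Distinct leaves are at distance at least $2$, so leaves have $r\ge2$. Labels are at distance at least $\alpha+1$ from all leaves, so labels have $r\ge\alpha+1$.

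## B Missing Proofs

### B.1 Proof of Theorem 1

*Proof.* Suppose first that $\varphi\ge2\alpha$. Given a graph on $V$ and an integer $\kappa$, use distance $1$ for edges and $2$ for non-edges, and put $k=\kappa+1$. Add points at mutual distance $1$ and at distance $2$ from $V$ until $n=k(|V|+1)$. Every point of $V$ has $r=2$. An independent set of size $\kappa$ together with one added point is $1$-fair and has diversity $2$. If there is no such independent set, every selection has diversity $1$.

Now let $\varphi<2\alpha$ and use Appendix A. Put $D^*=2\alpha+\sigma$ in Instance I and $D^*=(\alpha+1)(1+b)$ in Instance II. Both values are below the truncation level.

**Completeness.** Suppose $G$ is 3-colorable. Select the labels from (Y) and fill up with isolated nodes. Hubs are served within $\alpha$, leaves within $\alpha+1\le2\alpha$, probes within $\alpha b$, and labels within $\sigma<\alpha(\alpha+1)$. Any point covers the isolated nodes. So the selection is $\alpha$-fair.

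Take a path between two selected labels and cut it at every label. Each segment is a $\sigma$-edge or passes through one lock, so each has length at least $\sigma$. Some segment joins labels of different variables.

In Instance I, that segment has length at least $2\alpha$ and its ends share a clause. By (Y) they are not both selected. The path therefore has another segment, and its length is at least $2\alpha+\sigma$.

In Instance II, that segment cannot both enter and leave the lock through hubs. Three cases remain.

- It uses a hub at one end and a probe at the other. Its length is at least $\alpha+1+b+\alpha b=D^*$.
- It uses two different probes. Its length is at least $2\alpha b+2b>D^*$.
- It uses the same probe at both ends. Its ends share a clause, so the path has another segment. The total length is at least $2\alpha b+\sigma>D^*$, since $b>1$ and $\sigma>2$.

Hence $\mathrm{OPT}\ge D^*$.

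**Soundness.** Let $S$ be a $\varphi$-fair selection of diversity greater than $\sigma$. It has at most one label per variable. We show that it hits every clause, so that $G$ is 3-colorable by (N).

In Instance I, every point within $\varphi$ of a hub lies in the hub's cluster or in its clause. If $S$ misses a clause, it therefore meets both clusters of that lock. This gives two points within $\sigma$, a contradiction.

In Instance II, each of $3$, $2\alpha$, $\sigma$, and $1+b$ exceeds $\varphi$. So a point within $\varphi$ of $y_i$ is a label of the lock's variable, a hub of the same cluster, or a leaf of that cluster outside $L_i$. The set $S$ has at most one leaf per cluster, since such leaves are at distance $2$, and a leaf in $L_i$ does not cover $y_i$. If $S$ had no label of some variable, it would thus contain a hub in both clusters of that lock. These are within $\sigma$ of each other, which is impossible. So $S$ has one label of each of the $\ell$ variables. As $\alpha<\sigma$, it has no hub.

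Suppose $S$ misses a clause $K$. Let $X$ be any cluster, including its probes, and let $p$ be its probe for $K$. We claim that every path from $p$ to $S\setminus X$ is longer than $\varphi b$. Consider the first edge that leaves $X$.

- If it starts at a hub, the length is at least $b+1+\alpha>\varphi b$, by (2).
- If it starts at another probe, the length is at least $2b+\alpha b>3b>\varphi b$.
- If it starts at $p$, it reaches a label in $K$, which is not in $S$. The path continues to a probe, through a hub, or to a label. Its length is then at least $2\alpha b$, $\alpha b+\alpha+1$, or $\alpha b+\sigma$, respectively. The first two exceed $\varphi b$ by $\varphi<2\alpha$ and (2). For the third, $\alpha>\varphi/2$ and $\varphi\ge2$ give
$$(\varphi-\alpha)(\alpha+1)\le\tfrac\varphi2\left(\tfrac\varphi2+1\right)\le\varphi(\varphi-1),$$
so $(\varphi-\alpha)b\le\varphi<\sigma$.

This proves the claim. Since $r(p)=b$, the set $S$ meets each of the $2\ell$ clusters. Then $|S|\ge3\ell>k$, a contradiction.

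Any ratio below $D^*/\sigma$ therefore decides 3-Coloring. Let $\sigma\to\varphi$ and, in Instance II, let $b\to(\alpha+1)/(\varphi-1)$. Then $D^*/\sigma\to\beta^*(\alpha,\varphi)$. □

### B.2 Proof of Theorem 2

*Proof.* For every fixed integer $g\ge2$, given a Set Cover instance and an integer $\tau\ge1$, it is NP-hard to distinguish whether some cover has at most $\tau$ sets or every cover has at least $g\tau$ sets [4]. We may assume that all sets are nonempty. Note that $\alpha>1$, since $2\le\varphi<2\alpha$.

Put $N=g\tau$ and $k=N+1$. Create one node per set. Create $N$ *sites*, each with its own copy of every element. Let $N_0$ be the number of nodes so far, and put $q=N_0+k$. Add $q-1$ leaves to each site, joined by unit edges to all element copies in that site. Join each set node to all copies of its elements by edges of length $\alpha$.

This graph, with its shortest-path metric, is the *core*. Its diameter is at most $\Delta=2\alpha+4$. Add $k+N$ *far points* at distance $L=gk\Delta$ from every core point and $2L$ from one another. Then $n=kq>3k$. Element copies have $r=1$, leaves have $r\ge2$, set nodes have $r\ge\alpha+1$, and far points have $r=L$.

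**Completeness.** Select a cover of size at most $\tau$ and fill up with far points. Element copies are served within $\alpha$, leaves within $\alpha+1$, set nodes within $2\alpha$, and far points within $L$. The selection is $\alpha$-fair, and
$$\mathsf{div}_{\rm ms}\ge2(k-1)(k-\tau)L,\qquad \mathsf{div}_{\rm sm}\ge(k-\tau)L.$$

**Soundness.** Since $\varphi<\min\{2\alpha,\alpha+2\}$, an element copy can be $\varphi$-covered only from its own site or by a set containing the element. A $\varphi$-fair selection therefore meets all $N$ sites or contains a set cover. If every cover has at least $N$ sets, the selection has at most one far point. Hence
$$\mathsf{div}_{\rm ms}\le2(k-1)(L+k\Delta),\qquad \mathsf{div}_{\rm sm}\le L+k\Delta.$$

For both objectives, the gap is at least $\frac{k-\tau}{1+1/g}\ge\frac{g-1}{g+1}k$. This exceeds $(1-\varepsilon)k$ for large $g$. □

### B.3 Proof of Theorem 3

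*Proof.* We first record a packing fact. If $|S|<k$, some point is at distance at least $\mathrm{OPT}/2$ from $S$, because the $k$ balls $B^\circ(o,\mathrm{OPT}/2)$, $o\in O$, are disjoint.

If $\varphi\ge2\alpha$, take $C=\mathrm{NET}(P,2\alpha)$. By Lemma 1(3), its points are at least $\mathrm{OPT}/2$ apart. Repeatedly adding a farthest point gives ratio $2$.

Now let $\varphi<2\alpha$. We claim that $\beta^*\ge1+2\alpha/\varphi$ also in the third case of (1). Since $\alpha\le\varphi$, it suffices to show $\frac{\alpha+1}{\varphi-1}\ge\frac32$. For $\varphi\ge5/2$, this follows from $\alpha+1>(\varphi-1)^2$. For $\varphi\le5/2$, it follows from $\alpha>\varphi/2$. So $\beta^*>2$, and in Algorithm 2,

$$D\ge(\varphi+2\alpha)t.\tag{3}$$

We analyze a run that does not fail.

**Fairness.** Step 2 terminates because it deletes only Step 1 points and adds each medium point at most once. When it ends, all small and medium points are covered. Step 3 covers the rest.

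**Separation.** Suppose Step 1 adds $z$ for a small point $x$. An earlier point $z'$ is clean and does not cover $x$, so $d(x,z')\ge D-\alpha r(x)$. By (3),
$$d(z,z')\ge D-2\alpha r(x)>\varphi t=D/\beta^*.$$
A point $p$ added in Step 2 or 3 is at distance more than $\varphi r(p)\ge\varphi t$ from the current set. Step 4 preserves the bound by its test.

**Size.** We show that $|S|\le k$ after Step 3. Let $Z$ be the set of surviving Step 1 points. At the end of Step 2, each $z\in Z$ is the only member of $S$ that covers some small point $x_z$, its *witness*. By (3), $d(x_z,z)\le\varphi r(x_z)<D-\alpha r(x_z)$. Cleanness then gives
$$d(x_z,z)\le\alpha r(x_z).$$
Each point added in Step 2 or 3 is its own witness. It suffices to show that the witnesses of any two members of $S$ have disjoint neighborhoods.

*Case 1: $z,z'\in Z$.* The clean point $z$ does not cover $x_{z'}$. Hence
$$d(x_z,x_{z'})\ge D-\alpha r(x_{z'})-\alpha r(x_z)>\varphi t>r(x_z)+r(x_{z'}).$$

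*Case 2: $p$ and later $p'$ are added in Steps 2–3.* Either both are medium or $r(p)\le r(p')$. In both cases $r(p)\le(\varphi-1)r(p')$. Hence $d(p,p')>\varphi r(p')\ge r(p)+r(p')$.

*Case 3: $z\in Z$, and $p$ is added in Step 2 or 3.* Write $x=x_z$ and suppose that $d(x,p)\le r(x)+r(p)$. The point $z$ was present when $p$ was added, so
$$\varphi r(p)<d(p,z)\le r(p)+(\alpha+1)r(x).\tag{4}$$
In particular, $r(p)<\frac{\alpha+1}{\varphi-1}r(x)$.

If $(\varphi-1)^2\ge\alpha+1$, then $r(p)<(\varphi-1)r(x)$. So $p$ is medium and $d(x,p)<\varphi r(x)$. Then $p$ covers $x$ at the end of Step 2, contrary to the choice of $x$.

If $(\varphi-1)^2<\alpha+1$, then cleanness of $z$ and (4) give
$$D\le d(p,z)+\alpha r(p)\le(\alpha+1)\big(r(x)+r(p)\big)<\frac{(\alpha+1)(\alpha+\varphi)}{\varphi-1}\,t=D,$$
again a contradiction.

**Search and running time.** Every successful run thus returns a $\varphi$-fair selection of diversity at least $D/\beta^*$. If $D\le\mathrm{OPT}$, all points of $O$ are $D$-clean, so Step 1 cannot fail. By the packing fact, Step 4 cannot fail either.

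If the smallest positive distance fails as a guess, there is no $\alpha$-fair selection, and we return any selection containing $\mathrm{NET}(P,2)$. Otherwise, binary search over the sorted distinct distances finds a successful $D$ that is the largest distance or whose successor fails. Since $\mathrm{OPT}$ is a distance, $D\ge\mathrm{OPT}$.

Computing the radii and the clean points takes $O(n^2)$ time. A run makes $O(n)$ insertions and deletions. Each costs $O(n)$ if every point stores the number and the index sum of the members of $S$ covering it. The total time is $O(n^2\log n)$. □

### B.4 Proof of Lemma 1

*Proof.* (1) If $\varphi\ge2\alpha$, the set contains $C$, which is $2\alpha$-fair. Otherwise $\varphi\ge\alpha+2$. Each $x$ is within $2r(x)$ of a center $c$ with $r(c)\le r(x)$, and hence within $(\alpha+2)r(x)$ of every point of $R_c$.

(2) We have $2|H|+|U|\le|C|\le k$, which rearranges to the claim.

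(3) The first statement is immediate from $\alpha$-fairness. For the second, let $o(c)$ be a point of $O$ nearest to $c\in C$. Distinct centers satisfy
$$d(c,o(c))+d(c',o(c'))\le\alpha r(c)+\alpha r(c')<d(c,c').$$
So $o(\cdot)$ is injective and $d(o(c),o(c'))\le2d(c,c')$, as in Cabello's argument for disjoint disks [8]. For $v\in O\setminus o(C)$, we have $d(o(c),v)\le d(o(c),c)+d(c,v)\le2d(c,v)$, and in particular $v\ne c$. Take $O'=C\cup(O\setminus o(C))$. □

### B.5 Proof of Theorem 4

*Proof.* If $k-1<12/\varepsilon$, enumerate all selections. Otherwise put $\eta=3/(k-1)\le\varepsilon/4$.

Consider the transversal matroid of the following $k$ sets: the singletons of $H$, the regions in $U$, and $f$ copies of $P$. Its bases are the selections that contain $H$ and hit every region in $U$. They are $\varphi$-fair by Lemma 1. Start from any base, and make single swaps between bases while one increases the diversity by a factor greater than $1+2/k^2$. This takes polynomial time. Let $S$ be the result.

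Write $d[X,Y]=\sum_{x\in X,y\in Y}d(x,y)$, $w(X)=d[X,S]$, and $W=w(S)=\mathsf{div}_{\rm ms}(S)$. Averaging the triangle inequality gives, for all points $u,v$ and all sets with $|X|=|Y|$,

$$k\,d(u,v)\le w(u)+w(v),\qquad w(u)\ge\frac W{2k},\qquad d[X,X]\le2d[X,Y].\tag{5}$$

If $S-v+u$ is a base, local optimality gives $w(u)-w(v)-d(u,v)\le W/k^2$. With (5), this yields $(k-1)(w(u)-w(v))\le2w(v)+W/k$. For any base $T$, there is a bijection $\pi:T\setminus S\to S\setminus T$ such that every $S-\pi(u)+u$ is a base [7]. Summing over these swaps gives

$$w(T)\le(1+\eta)W.\tag{6}$$

*Case $\varphi<2\alpha$.* Choose one point of $O$ in each region of $U$. By Lemma 1(2), the remaining points of $O$ split into two sets of size at most $f$. So $O\subseteq T_1\cup T_2$ for two bases $T_1,T_2$. Counted with multiplicity, these bases consist of $O$ and $k$ further points. By (5) and (6),
$$\mathrm{OPT}\le2w(O)\le2\left(2(1+\eta)W-\tfrac W2\right)=(3+4\eta)W.$$

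*Case $\varphi\ge2\alpha$.* Here $C\subseteq S$ and $O'$ is a base. Put $F=S\setminus C$ and $F'=O'\setminus C$. By (6), $w(F')\le w(F)+\eta W$. Lemma 1(3) and (5) give
$$\begin{aligned}
\mathrm{OPT}&\le2d[C,C]+4d[C,F']+d[F',F']\\
&\le2d[C,C]+4w(F')-2d[F,F']\\
&\le2d[C,C]+4w(F)-d[F,F]+4\eta W\\
&=2d[C,C]+4d[C,F]+3d[F,F]+4\eta W\;\le\;(3+4\eta)W.\qquad\square
\end{aligned}$$

### B.6 Proof of Theorem 5

An *item* consists of a point $u$, a weight $t>0$, and possibly a *slot*. Two items *conflict* if they share a slot or $d(u,u')<\max\{t,t'\}/2$. Non-conflicting items have disjoint balls $Q=B^\circ(u,t/4)$. The first lemma is an instance of the local ratio method [2, 3].

**Lemma 2.** *Suppose a list of items contains a family of total weight $V$ whose balls $B^\circ(u,t/2)$ are disjoint and which uses each slot at most $\mu$ times. Then non-conflicting items of total weight at least $V/(1+\mu)$ can be found in polynomial time.*

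*Proof.* Order the items by nondecreasing weight. For each item $e$ in turn, let $y_e=\max\{0,t_e-\sum y_{e'}\}$, summing over earlier items $e'$ that conflict with $e$. Let $Y_e$ be that sum plus $y_e$. Then $Y_e\ge t_e$, with equality if $y_e>0$.

Scan the items with $y_e>0$ in reverse order, and accept each one that conflicts with no accepted item. Every positive $y_{e'}$ appears in $Y_e$ for some accepted $e$. So the accepted weight is at least $\sum_e y_e$.

If $y_{e'}$ appears in $Y_e$, then $e$ and $e'$ share a slot or $u_{e'}\in B^\circ(u_e,t_e/2)$. This holds for at most $1+\mu$ members $e$ of the given family. Hence $V\le(1+\mu)\sum_e y_e$. □

**Lemma 3.** *Let $n\ge3k$ and $|A|\le k$. Suppose non-conflicting items satisfy $A\cap Q_e=\{u_e\}$ and $|P\setminus Q_e|\ge k-1$. Then $A$ extends in polynomial time to a selection with $\mathsf{div}_{\rm sm}\ge\frac18\sum_e t_e$.*

*Proof.* Give item $e$ size $|Q_e|-1\le n-k$. The total size is at most $n\le\frac32(n-k)$. Start with singleton groups, and merge two groups while their combined size is at most $n-k$. At most two groups remain, since three would have total size above $\frac32(n-k)$.

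Take the heavier group and forbid the points of $Q_e\setminus\{u_e\}$ for its items. At least $k$ points remain, including all of $A$. Extend $A$ among them. Each item in the group contributes at least $t_e/4$. □

*Proof of Theorem 5.* Run Algorithm 3. Let $t$ range over the positive distances and their halves. Call $(u,t)$ *admissible* if at least $k-1$ points lie outside $Q=B^\circ(u,t/4)$ and every region with center in $Q$ contains $u$.

Take $O'$ from Lemma 1, and write $\delta_o=d(o,O'\setminus\{o\})$ for $o\in O'$. The balls $B^\circ(o,\delta_o/2)$ are disjoint. Each region is a ball hit by $O'$, so it contains the point of $O'$ nearest to its center. Therefore

$$d(c,o)<\delta_o/2\ \Longrightarrow\ o\in R_c.\tag{7}$$

In particular, $(o,\delta_o)$ is admissible. Call $o$ *crowded* if $B^\circ(o,\delta_o/4)$ contains a pin. Let $V_1$ and $V_2$ be the sums of $\delta_o$ over the uncrowded and the crowded points, respectively. We compute two solutions and return the better one.

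**First solution.** The slots are the regions in $U$ and $f$ wildcards. List every admissible $(u,t)$ whose ball $Q$ has no pin, once for each wildcard and once for each region in $U$ containing $u$. Apply Lemma 2.

Let $A$ consist of $H$, the accepted points, and the centers of the regions in $U$ containing no accepted point. Then $A$ hits all regions, and $|A|\le|H|+|U|+f=k$. By admissibility, $A\cap Q_e=\{u_e\}$ for each accepted item. Extend $A$ by Lemma 3.

For the analysis, assign each region in $U$ to one point of $O'$ inside it. By Lemma 1(2), the other points of $O'$ can be distributed over the wildcards with at most two per wildcard. The items $(o,\delta_o)$ of the uncrowded points then satisfy Lemma 2 with $\mu=2$. So this solution has diversity at least $V_1/24$.

**Second solution.** There are no slots. List every admissible $(u,t)$ such that $u$ is a pin or $u$ lies in a region contained in $B^\circ(u,t/2)$. Apply Lemma 2. Let $A$ consist of the accepted points and the centers of all regions containing no accepted point.

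The accepted points lie in distinct regions, chosen as follows. A pin takes a region that it was the first to hit in Algorithm 3. Any other accepted point takes its region inside $B^\circ(u,t/2)$, which contains no other accepted point. Hence $|A|\le|C|\le k$. Again $A$ hits all regions and Lemma 3 applies.

For each crowded $o$, we exhibit a listed item of weight at least $\delta_o/2$ whose ball $B^\circ(u,t/2)$ lies inside $B^\circ(o,\delta_o/2)$.

- If $o\in R_c$ for some $c$ with $\rho(c)<\delta_o/4$, then $R_c\subseteq B^\circ(o,\delta_o/2)$. Take $(o,\delta_o)$.
- Otherwise take $(h,\delta_o/2)$, where $h$ is a pin with $d(h,o)<\delta_o/4$. To check admissibility, let $d(c,h)<\delta_o/8$. Then $o\in R_c$ by (7), so $\rho(c)\ge\delta_o/4$ and $h\in R_c$. The other $k-1$ points of $O'$ lie outside the item's ball.

Lemma 2 with $\mu=0$ and Lemma 3 give diversity at least $V_2/16$.

The better solution has diversity at least $(V_1+V_2)/40$. For $\varphi<2\alpha$, this equals $\mathrm{OPT}/40$. For $\varphi\ge2\alpha$, there are no pins and $f=k-|U|$, so we may take $\mu=1$ in the first solution. By Lemma 1(3), its diversity is at least $V_1/16\ge\mathrm{OPT}/32$. □

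### B.7 Proof of Theorem 6

*Proof.* **Max-sum.** Let $\Delta$ be the diameter of $P$ and $C=\mathrm{NET}(P,2)$. If $|C|<k$, add a point farthest from an arbitrary center and fill up arbitrarily. If $|C|=k$, the neighborhoods of the centers partition $P$ and have radii below $\mathrm{diam}(C)/2$, so $\Delta\le2\,\mathrm{diam}(C)$.

In both cases the selection has two points at distance at least $\Delta/2$. By the triangle inequality, its diversity is at least $(k-1)\Delta$. Since $\mathrm{OPT}\le k(k-1)\Delta$, the ratio is at most $k$.

**Sum-min.** Find the largest positive distance $t$ for which some $t$-clean point $u$ has at least $k-1$ points at distance at least $t$. If there is none, no $\alpha$-fair selection exists, and any selection containing $\mathrm{NET}(P,2)$ suffices. The most isolated point of $O$ shows that $t\ge\mathrm{OPT}/k$.

Let $X$ be the set of points that $u$ does not $\alpha$-cover. Each $x\in X$ has $d(x,u)>\alpha r(x)$ and $d(x,u)\ge t-\alpha r(x)$, so $d(x,u)>t/2$. The centers of $\mathrm{NET}(X,2)$ have disjoint neighborhoods that miss $u$, so there are at most $k-1$ of them. Together with $u$, they form a $\max\{\alpha,2\}$-fair set. Fill it up with points at distance at least $t$ from $u$. Then $u$ alone contributes at least $t/2\ge\mathrm{OPT}/(2k)$. □
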